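# Linear Convergence Without Error Bounds in Quantized Network Optimization of Piecewise Analytic Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents on a connected graph minimize a sum of convex costs on $\mathbb R^n$ with Lipschitz gradients, each broadcasting $B$ bits per unit time. Existing guarantees of linear convergence to a minimizer rest on an error bound, such as strong convexity or metric subregularity. We show that no error bound is needed if the costs are piecewise analytic, a minimizer exists, and local computation is unrestricted. For $\gamma>1$ and $B>n(n+1)\log_2\gamma$, one deterministic algorithm attains error $O(\gamma^{-t})$ on every such problem, including infinitely flat ones. The costs and the graph affect only the implied constant. If the gradients have polyhedral level sets, $B>2n\log_2\gamma$ suffices, which is optimal within a factor of two. For general $C^\infty$ convex costs, in contrast, no measurable deterministic algorithm with finite bandwidth guarantees any convergence rate.

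**Index Terms**—Distributed convex optimization, error bound, linear convergence rate, o-minimal geometry, quantized communication.

## I. INTRODUCTION

In distributed learning and control, agents minimize a sum of private costs over channels of limited bandwidth [1]. Two basic questions are which problems then admit linear convergence to a minimizer, and how much bandwidth a given rate requires.

Quantizers with shrinking ranges give linear convergence for consensus [2] and for strongly convex costs [3], [4]. Chen, Liang, Li, and Cheng [5], building on [6], weakened strong convexity to metric subregularity of the primal-dual gradient map. They bounded the bandwidth for rate $\gamma$ by $C_0\ln\gamma+C_1$, with constants depending on the subregularity modulus, the Lipschitz constants, and the graph. Recent stochastic results use restricted secant or Polyak–Łojasiewicz inequalities [7].

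The communication complexity literature, starting with [8], allows unrestricted local computation. Quantized cutting planes then make *residuals* decay linearly on general convex programs [9]. However, an error bound is again needed to pass from residuals to the distance from a minimizer. Under growth of order $p$, this multiplies the bandwidth by $p$, which can be exponential in the matrix size for linear matrix inequalities [10]. For infinitely flat costs it gives no linear rate.

The difficulty is present even without quantization. If all agents have the cost $x^2e^{-1/|x|}$ and the same initial state, the primal-dual flow reduces to a gradient flow with error of order $1/\ln t$. Centralized remedies for degeneracy include deflation [11] and facial reduction [12], which work on the data of the whole problem. Moreover, each deflation step in [11] can double the number of unknowns, and the number of steps depends on the multiplicity. A network needs a reformulation that remains a sum of privately known terms and whose size does not grow with the degeneracy.

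We prove that such a reformulation exists. The contributions, for convex costs with Lipschitz gradients and a nonempty solution set, are as follows.

1) For piecewise analytic costs, some minimizer is part of a *nonsingular* solution of a system $\sum_i\varphi_i(w)=0$ in at most $n(n+1)/2$ unknowns. Each $\varphi_i$ belongs to a countable list that agent $i$ can form alone.

2) With unrestricted local computation, bandwidth $B>n(n+1)\log_2\gamma$ gives rate $\gamma$ on all these problems. If the gradients have polyhedral level sets, $B>2n\log_2\gamma$ suffices and $B\ge n\log_2\gamma$ is necessary. The latter threshold is exact when some agent is adjacent to all others. A larger bound, which also depends on the number of agents, covers solvable maximal monotone inclusions definable in $\mathbb R_{\rm an,exp}$.

3) Piecewise analyticity cannot be replaced by $C^\infty$ smoothness. A single $C^\infty$ cost can make any measurable deterministic algorithm converge arbitrarily slowly, if at all.

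These are results about communication. The algorithm uses far more local computation than [5], and its transient can be very long. Piecewise analyticity neither implies nor follows from metric subregularity.

Several ingredients have precedents. The anisotropic frame in Lemma 3 is a nonsmooth relative of Schulz's normal form [13], and the proof of its rigidity is inspired by instability flags [14]. Modular quantization appears in [15], and searching a countable list of controllers goes back to [16]. The two lower bounds adapt the counting argument of [8] and the pigeonhole idea of Orlitsky's league problem [17].

Section II states the model. Section III gives the algorithm and its analysis, Section IV gives an example, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $d(x,C)$ is the distance from $x$ to $C$, and $\operatorname{gph}$ denotes a graph. The floor $\lfloor\cdot\rfloor$ acts coordinatewise. $T_wM$ is the tangent space of a manifold $M$ at $w$.

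## II. PROBLEM FORMULATION

Consider $N\ge2$ agents on a fixed undirected connected graph $\mathcal G$, solving

$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\sum_{i=1}^Nf_i(x).\tag{1}$$

**Assumption 1:** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, $L_i>0$. The solution set $X^*$ of (1) is nonempty.

**Assumption 2:** Each $f_i$ is *piecewise analytic*, meaning that $\operatorname{gph}\nabla f_i=\bigcup_{k\ge1}\Gamma_{ik}$ for compact subanalytic sets $\Gamma_{ik}$. The sequence $(\Gamma_{ik})_k$ is the private description of $f_i$ held by agent $i$.

The next assumption is used only for the sharper bandwidth bound.

**Assumption 3:** Every level set $\{x:\nabla f_i(x)=y\}$ is a polyhedron.

Recall that the functions definable in $\mathbb R_{\rm an,exp}$ include all finite expressions in real constants, arithmetic operations, real powers, $\exp$, $\ln$, $\max$, and analytic functions restricted to compact boxes. The following lemma is proved in Appendix A.

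**Lemma 1:** Assumption 2 holds for differentiable costs that are analytic or definable in $\mathbb R_{\rm an,exp}$. Assumption 3 holds for finite sums $\sum_kh_k(Q_kx)$, where the $Q_k$ are matrices and each differentiable convex function $h_k$ is strictly convex, analytic, or univariate.

Time is divided into slots of length $1/B$. In each slot, every agent broadcasts one bit to its neighbors, so silence and timing carry no information. An *algorithm* specifies this bit and the state $x_i(t)$ as deterministic functions of time, the agent's own cost description, and the bits it has received. It may depend on $\mathcal G$, $n$, $B$, and a target $\gamma>1$. It *attains rate $\gamma$* on an instance if there are $\bar x\in X^*$ and $C<\infty$ such that

$$\|x_i(t)-\bar x\|\le C\gamma^{-t}\qquad\text{for all }i\text{ and }t\ge0.\tag{2}$$

Tilting a cost to $f_i(x)-\beta^Tx$ translates its description by $(0,-\beta)$. An algorithm is *measurable* if, for each fixed description and received history, the bit sent is a Borel function of the tilt $\beta$.

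A set or map is *$i$-definable* if it is given by a first-order formula over $\mathbb R$ using $+,\times,<$, rational constants, and finitely many of the sets $\Gamma_{ik}$. No other real constants are allowed. There are countably many formulas, and agent $i$ can evaluate each of them without communication.

## III. MAIN RESULT

Section III-A presents the algorithm, which searches a list of parameters. Section III-B proves that suitable parameters exist. Sections III-C and III-D treat convergence and bandwidth.

### A. Algorithm Design

Fix a rooted spanning tree of depth $H$. If some agent is adjacent to all others, take the star centered there and put $\chi=1$. Otherwise put $\chi=2$.

The network can add vectors in $\mathbb Z^m$ modulo $2^p$, and deliver the result to all agents, in $\chi mp+2H$ slots. To do so, list the $mp$ bits coordinate by coordinate, least significant first. A nonroot agent at depth $d$ sends bit $j$ of its subtree sum in slot $j+H-d$, one slot after its children send theirs. The total is then relayed down the tree with one slot of delay per level. On a star the two phases overlap, since the root can send bit $j$ in slot $j+1$.

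A *trial* consists of:

- integers $m\ge n$ and $b,c\ge1$;
- rational data $w_0\in\mathbb Q^m$, $P\in\mathbb Q^{m\times m}$, and $r>0$;
- for each agent $i$, a formula defining a subset of $\mathbb R^m\times\mathbb R^m$.

Agent $i$ lets $\varphi_i(w)$ be the unique point of its subset over $w$, or $0$ if there is no unique point. We require the sampling period $T$ to satisfy

$$T:=\frac{\chi m(b+2c)+2H}{B},\qquad T\log_2\gamma<b.\tag{3}$$

Fix an enumeration of all trials, which does not depend on the costs, and start with the first. Within a trial, put $r_k=r2^{-bk}$ and $\eta_k=2^{-c}r_{k+1}$, and repeat the following steps for $k=0,1,\dots$

*1) Quantized Communication Step:*

i) *Encoder:* Agent $i$ computes $q_{i,k}=\lfloor\varphi_i(w_k)/\eta_k\rfloor$. The network adds these vectors modulo $2^{b+2c}$, which takes time $T$.

ii) *Decoder:* Each agent takes the representative $s_k$ of the sum with entries in $[-2^{b+2c-1},2^{b+2c-1})$.

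*2) State Update Step:* Each agent sets

$$w_{k+1}=w_k-\eta_kPs_k.\tag{4}$$

Write $\hat x_k$ for the first $n$ coordinates of $w_k$. The state $x_i(t)$ is the most recent $\hat x_k$.

*3) Test Step:* If $k\in\{2,4,8,\dots\}$, the network adds the vectors $\lfloor k\nabla f_i(\hat x_k)\rfloor$ modulo $k^2$ and takes representatives in $[-k^2/2,k^2/2)$. If an entry exceeds $N+1$ in absolute value, all agents abandon the trial and start the next one.

**Remark 1:** No Lipschitz constant, growth modulus, or bound on the solution is supplied. The algorithm is measurable, because each first-order sentence about a tilted description holds on a subanalytic set of tilts.

### B. Existence of the Key Parameters

A *regular system of size $m$* consists of a point $w^*\in\mathbb R^m$ whose first $n$ coordinates lie in $X^*$, and $i$-definable maps $\varphi_i$ into $\mathbb R^m$ that are $C^1$ near $w^*$, such that

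$$\sum_i\varphi_i(w^*)=0,\qquad\sum_iD\varphi_i(w^*)\ \text{ is invertible}.\tag{5}$$

**Proposition 1:** Under Assumptions 1 and 2, there is a regular system of size at most $n(n+1)/2$. Under Assumptions 1–3, there is one of size $n$.

We need two lemmas, proved in Appendices B and C. The first says that every point is a generic point of a manifold that agent $i$ can define.

**Lemma 2:** For every $i$ and $w^*\in\mathbb R^m$, there is an $i$-definable $C^2$ submanifold $M\ni w^*$ with the following properties.

a) Every $i$-definable set containing $w^*$ contains a neighborhood of $w^*$ in $M$. Every $i$-definable map defined at $w^*$ is $C^2$ on such a neighborhood.

b) There is an $i$-definable $C^2$ retraction $\pi$ of an open subset of $\mathbb R^m$ onto $M$.

c) Let $\Lambda(w)$ be an $i$-definable $C^1$ family of linear maps on $T_wM$, for $w$ near $w^*$, and let $v\in\ker\Lambda(w^*)$. Then some $C^1$ curve $w(t)\in M$, $|t|<t_0$, satisfies $w(0)=w^*$, $\dot w(0)=v$, and $\Lambda(w(t))\dot w(t)=0$.

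d) Let $h(w,\varepsilon)$ be a bounded $i$-definable function, defined for $w\in M$ near $w^*$ and $0<\varepsilon<1$. Then $h$ has a joint limit as $(w,\varepsilon)\to(w^*,0)$.

The second says that shrinking convex bodies behave like boxes with fixed axes.

**Lemma 3:** Let $(K_\varepsilon)_{\varepsilon>0}$ be a globally subanalytic family of compact convex neighborhoods of $0\in\mathbb R^n$, increasing in $\varepsilon$, with intersection $\{0\}$. There are rationals $0<\theta_1\le\dots\le\theta_n$, a permutation matrix $\Pi$, and a matrix $\xi^*$, with $\xi^*_{jk}=0$ unless $\theta_j>\theta_k$, such that the following holds. Put

$$A_\varepsilon=\operatorname{diag}(\varepsilon^{\theta_1},\dots,\varepsilon^{\theta_n}),\qquad U=\Pi(I+\xi^*),\qquad\hat K_\varepsilon=A_\varepsilon^{-1}U^{-1}K_\varepsilon.$$

For all small $\varepsilon$, the sets $\hat K_\varepsilon$ lie in a fixed ball and contain a fixed $n$-simplex $\Delta$ with rational vertices.

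*Proof of Proposition 1:*

*Step 1: Reduction to a statement about tangent vectors.* Choose a set $\mathcal I$ of $\dim X^*$ coordinates such that $x\mapsto x_{\mathcal I}$ is injective on the affine hull of $X^*$. The image of $X^*$ has nonempty interior, so some $x^*\in X^*$ has rational $x^*_{\mathcal I}$. Define

$$S=\{x:x_{\mathcal I}=x^*_{\mathcal I}\},\qquad F_i=\{x:\nabla f_i(x)=\nabla f_i(x^*)\},$$

with $S=\mathbb R^n$ if $\mathcal I$ is empty. Each $F_i$ is convex, being the minimizer set of a tilt of $f_i$. Since $\bigcap_iF_i\subseteq X^*$, we have

$$S\cap\bigcap_iF_i=\{x^*\}.\tag{6}$$

Pick a piece $\Gamma_{ik}$ containing $(x^*,\nabla f_i(x^*))$, and let $D_i$ be the intersection of $S$ with its projection to the $x$-space. Then $D_i$ is compact and contains $x^*$. Both $D_i$ and $\nabla f_i|_{D_i}$ are $i$-definable.

Let $w^*\in\mathbb R^m$ be any point whose first $n$ coordinates are $x^*$. A *relation* is a family of scalar $i$-definable functions $\psi_i$, $C^1$ near $w^*$, with $\sum_i\psi_i(w^*)=0$. Call $v\in\mathbb R^m$ *hidden* if $\sum_iD\psi_i(w^*)v=0$ for every relation.

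If only $v=0$ is hidden, then some $m$ relations have independent differentials, and stacking them gives (5). It therefore suffices to find $w^*$ with no nonzero hidden vector.

*Step 2: Hidden vectors change no local gradient.* Let $M_i,\pi_i$ be given by Lemma 2 at $w^*$. Write $x$ and $v_x$ for the first $n$ coordinates of $w$ and $v$. By Lemma 2a), near $w^*$ in $M_i$ we have $x\in D_i$, and $g_i(w):=\nabla f_i(x)$ is $i$-definable and $C^2$.

Let $v$ be hidden. Each component of $\pi_i(w)-w$ is a relation, with the other agents contributing zero. Hence $v=D\pi_i(w^*)v\in T_{w^*}M_i$. Since $\nabla f(x^*)=0$, each component of $(g_i\circ\pi_i)_i$ is also a relation. Thus $\sum_iDg_i(w^*)v=0$.

Assumption 1 gives the cocoercivity inequality

$$(x-x^*)^T(\nabla f_i(x)-\nabla f_i(x^*))\ge L_i^{-1}\|\nabla f_i(x)-\nabla f_i(x^*)\|^2.$$

Along a curve in $M_i$ with velocity $v$, its second-order terms yield $v_x^TDg_i(w^*)v\ge L_i^{-1}\|Dg_i(w^*)v\|^2$. The left sides sum to zero. Therefore

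$$v\in T_{w^*}M_i,\qquad Dg_i(w^*)v=0\qquad\text{for every }i.\tag{7}$$

*Step 3: The polyhedral case.* Under Assumption 3, take $w^*=x^*$ and let $v$ be hidden. By (7) and Lemma 2c) with $\Lambda=Dg_i$, some two-sided curve in the polyhedron $F_i\cap S$ passes through $x^*$ with velocity $v$. Every linear constraint active at $x^*$ thus has zero derivative along $v$. Hence $x^*+tv\in F_i\cap S$ for all $i$ and small $|t|$, and (6) gives $v=0$.

*Step 4: Auxiliary unknowns in the general case.* For $x\in D_i$, define

$$C_i(x)=\operatorname{conv}\{x'\in D_i:\nabla f_i(x')=\nabla f_i(x)\},\qquad C_i=C_i(x^*).$$

This family of compact convex sets is $i$-definable by Carathéodory's theorem. It depends on $x$ only through $\nabla f_i(x)$. Since $x^*\in C_i\subseteq F_i\cap S$, (6) shows that Lemma 3 applies to

$$K_\varepsilon=\{u:d(x^*+u,C_i)\le\varepsilon\text{ for all }i\}.$$

Take as unknowns $w=(x,\xi)$, where the matrix $\xi$ has free entries at the positions with $\theta_j>\theta_k$ and zeros elsewhere. Put $w^*=(x^*,\xi^*)$. The number of unknowns is at most $n+n(n-1)/2=n(n+1)/2$.

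Identify an affine map $u\mapsto a+Qu$ with the matrix $\begin{bmatrix}1&0\\a&Q\end{bmatrix}$, indexed by $0,\dots,n$, and set $\theta_0=0$. In particular, $A_\varepsilon$ is identified with $\operatorname{diag}(1,A_\varepsilon)$. Define

$$E(w)=\begin{bmatrix}1&0\\x&\Pi(I+\xi)\end{bmatrix},\qquad\Omega(w,v)=E(w)^{-1}\,DE(w)v.$$

The map $v\mapsto\Omega(w,v)$ is linear and injective. Group the indices into blocks of equal $\theta_j$. Then $(I+\xi)^{-1}$ is block lower triangular and every variation of $\xi$ is strictly block lower triangular. It follows that $\Omega_{jk}=0$ unless $\theta_j>\theta_k$.

Suppose that $v\ne0$ is hidden, and let

$$\sigma=\max\{\theta_j-\theta_k:\Omega_{jk}(w^*,v)\ne0\}>0.$$

Let $\Omega^0$ keep the entries of $\Omega(w^*,v)$ with $\theta_j-\theta_k=\sigma$ and be zero elsewhere. This matrix is nonzero, nilpotent, and independent of $i$.

Apply Lemma 2c) with $\Lambda(w)$ consisting of $Dg_i(w)$ and the forms $\Omega_{jk}(w,\cdot)$ with $\theta_j-\theta_k>\sigma$. By (7) and the choice of $\sigma$, we have $v\in\ker\Lambda(w^*)$. We obtain curves $w^i(t)=(x^i(t),\xi^i(t))$ in $M_i$, through $w^*$ with velocity $v$, such that

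$$C_i(x^i(t))=C_i,\qquad\Omega_{jk}(w^i(t),\dot w^i(t))=0\ \text{ if }\theta_j-\theta_k>\sigma.\tag{8}$$

*Step 5: Rescaling.* For $s$ in a bounded interval and small $\varepsilon$, define the affine maps

$$R^i_\varepsilon(s)=A_\varepsilon^{-1}E(w^*)^{-1}E(w^i(s\varepsilon^\sigma))A_\varepsilon.$$

They satisfy $R^i_\varepsilon(0)=I$ and $\frac{d}{ds}R^i_\varepsilon=R^i_\varepsilon G^i_\varepsilon$, where

$$[G^i_\varepsilon(s)]_{jk}=\varepsilon^{\sigma-(\theta_j-\theta_k)}\,\Omega_{jk}\big(w^i(s\varepsilon^\sigma),\dot w^i(s\varepsilon^\sigma)\big).$$

By (8), all entries with a negative power of $\varepsilon$ vanish. Thus $G^i_\varepsilon\to\Omega^0$ uniformly on bounded intervals, and Grönwall's inequality gives

$$R^i_\varepsilon(s)\to e^{s\Omega^0}\qquad\text{as }\varepsilon\to0,\text{ for all }i\text{ and }s\in\mathbb R.\tag{9}$$

For each vertex $u$ of $\Delta$, consider

$$h(w,\varepsilon)=\min\{3,\ \varepsilon^{-1}d(E(w)A_\varepsilon u,\,C_i(x))\}.$$

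This function is $i$-definable because $u$ and the $\theta_j$ are rational. Since $u\in\hat K_\varepsilon$, we have $h(w^*,\varepsilon)\le1$ for small $\varepsilon$. Fix $s$. Lemma 2d) then gives $h(w^i(s\varepsilon^\sigma),\varepsilon)\le2$ for small $\varepsilon$. By (8), this means

$$d\big(E(w^*)A_\varepsilon R^i_\varepsilon(s)u,\ C_i\big)\le2\varepsilon.\tag{10}$$

The left side is convex in $u$, so (10) holds for every $u\in\Delta$.

Now let $u\in\operatorname{int}\Delta$. By (9), $R^i_\varepsilon(s)^{-1}e^{s\Omega^0}u\in\Delta$ for all $i$ and small $\varepsilon$. Substituting these points into (10) gives $UA_\varepsilon e^{s\Omega^0}u\in K_{2\varepsilon}$, that is,

$$e^{s\Omega^0}u\in A_2\hat K_{2\varepsilon}.$$

By Lemma 3, the right side lies in a ball that does not depend on $s$. Since $\Omega^0$ is nilpotent, $s\mapsto e^{s\Omega^0}u$ is a bounded polynomial, hence constant. Therefore $\Omega^0[1;u]=0$ for all $u$ in an open set. This forces $\Omega^0=0$, a contradiction. ∎

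### C. Convergence Analysis

**Theorem 1:** Let $\gamma>1$. The algorithm of Section III-A attains rate $\gamma$

i) on every instance satisfying Assumptions 1 and 2, if $B>\chi\,\dfrac{n(n+1)}2\log_2\gamma$;

ii) on every instance satisfying Assumptions 1–3, if $B>\chi n\log_2\gamma$.

*Proof:* In this proof, $|\cdot|$ denotes the maximum norm and its induced matrix norm.

We first show that any trial that is never abandoned yields (2). The vectors $s_k$ are bounded, so (4) gives $|w_{k+1}-w_k|=O(2^{-bk})$. Hence $|\hat x_k-\bar x|=O(2^{-bk})$ for some $\bar x$.

Suppose that a coordinate of $\nabla f(\bar x)$ equals $\alpha\ne0$. The corresponding integer sum in the test step is $k\alpha+o(k)$. For large $k$ its absolute value lies strictly between $N+1$ and $k^2/2$, so the trial would be abandoned. Thus $\bar x\in X^*$.

The test at index $k$ takes $O(\log k)$ slots. Hence $w_k$ is available within time $kT+O(\log^2k)$ of the start of the trial. The strict inequality in (3) now gives (2).

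It remains to exhibit one trial that is never abandoned, since only finitely many trials precede it. By Proposition 1, there is a regular system with $B>\chi m\log_2\gamma$. Put $\Phi=\sum_i\varphi_i$, $J=D\Phi(w^*)$, and $a=|J^{-1}|+1$. Choose the parameters in the following order.

1. Take $c$ with $2^{c-1}>\max\{aN,\ |J|+1+N\}$.
2. Take $b$ large enough for (3). This is possible because $B>\chi m\log_2\gamma$.
3. Take a rational $P$ with $|P|\le a$ and $|I-PJ|\le2^{-b-2}$.
4. Take a rational $r>0$ so small that, for $|w-w^*|\le r$, all $\varphi_i$ are defined and
$$|\Phi(w)-J(w-w^*)|\le2^{-b-2}a^{-1}|w-w^*|,\qquad|\nabla f(x)|\le r^{-1}|w-w^*|.\tag{11}$$
The second bound holds for small $r$ because $\nabla f$ is Lipschitz and $\nabla f(x^*)=0$.
5. Take a rational $w_0$ with $|w_0-w^*|\le r$.

We prove $|w_k-w^*|\le r_k$ by induction. If it holds at $k$, then

$$\Big|\sum_iq_{i,k}\Big|\le(|J|+1)2^{b+c}+N<2^{b+2c-1}.$$

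The decoder therefore recovers the integer sum exactly, and $|\eta_ks_k-\Phi(w_k)|\le N\eta_k$. By (4) and (11),

$$|w_{k+1}-w^*|\le|I-PJ|\,r_k+2^{-b-2}r_k+aN\eta_k\le\Big(\frac14+\frac14+\frac12\Big)r_{k+1}.$$

This completes the induction.

Finally, (11) gives $k|\nabla f(\hat x_k)|\le k2^{-bk}\le1$. Every integer sum in the test step thus has absolute value at most $N+1$. Passing to the centered representative cannot increase it, so the trial is never abandoned. ∎

The theorem extends to nonsmooth problems at the price of a larger dimension.

**Corollary 1:** Let agent $i$ hold a maximal monotone operator $\mathcal A_i$ on $\mathbb R^n$ whose graph is definable in $\mathbb R_{\rm an,exp}$. Suppose that $0\in\sum_i\mathcal A_i(x)$ has a solution, and put $n'=n+N(n+1)$. If $B>n'(n'+1)\log_2\gamma$, the agents can converge to a common solution with error $O(\gamma^{-t})$.

*Proof:* The Fitzpatrick function

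$$\Psi_i(x,y)=\sup_{(x',y')\in\operatorname{gph}\mathcal A_i}\{x^Ty'+x'^Ty-x'^Ty'\}$$

is closed and convex. It satisfies $\Psi_i(x,y)\ge x^Ty$, with equality exactly when $y\in\mathcal A_i(x)$ [18].

For $z=(x,y_1,\dots,y_N,\tau_1,\dots,\tau_N)\in\mathbb R^{n'}$, let $Z_i$ be the closed convex set given by

$$\sum_jy_j=0,\qquad\sum_j\tau_j=0,\qquad\Psi_i(x,y_i)\le\tau_i.$$

A solution of the inclusion gives a point of $\bigcap_iZ_i$, with $\tau_i=x^Ty_i$. Conversely, on $\bigcap_iZ_i$ we have $0\ge\sum_i\Psi_i(x,y_i)\ge x^T\sum_iy_i=0$, so $y_i\in\mathcal A_i(x)$ for all $i$.

The costs $\frac12d(z,Z_i)^2$ are convex and definable and have $1$-Lipschitz gradients. Apply Lemma 1 and Theorem 1. ∎

Taking $\mathcal A_i=\partial f_i$ covers definable closed proper convex costs, including private constraints, whenever a KKT point exists.

### D. Bandwidth Analysis

**Theorem 2:** The following hold on every connected graph with $N\ge2$.

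i) If an algorithm attains rate $\gamma$ on all instances satisfying Assumptions 1–3, then $B\ge n\log_2\gamma$.

ii) Let $n=1$. Fix any finite $B$, any measurable algorithm, and any positive function $\rho(t)\to0$. There are $C^\infty$ costs satisfying Assumption 1, with a unique minimizer $x^*$ and with $f_2,\dots,f_N$ piecewise analytic, such that

$$\limsup_{t\to\infty}\frac{|x_1(t)-x^*|}{\rho(t)}=\infty.$$

*Proof:* i) Take $f_1=\frac12\|x\|^2-\beta^Tx$ with $\beta\in[0,1]^n$, and $f_i=\frac12\|x\|^2$ for $i\ge2$. The minimizer is $\beta/N$. The state $x_2(t)$ is determined by the bits of agent 1, so it takes at most $2^{Bt}$ values.

For fixed $C$, the set of $\beta$ satisfying (2) is therefore covered by $2^{Bt}$ balls of radius $NC\gamma^{-t}$, for every $t$. If $B<n\log_2\gamma$, this set is null. The union of these sets over integers $C$ cannot then cover the cube.

ii) Define

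$$\mu(s)=s^2e^{-1/s}\ \ (s>0),\qquad\mu(s)=0\ \ (s\le0).\tag{12}$$

This function is $C^\infty$, convex, and definable in $\mathbb R_{\rm an,exp}$, and $\mu''$ is bounded. Put $f_0(x)=\mu(-x)+\mu(x-1)$. Take $f_2=f_0-\beta x$ with $\beta\in[0,1]$, and $f_i=f_0$ for $i\ge3$.

Choose $t_k\uparrow\infty$ with $\rho(t_k)\le4^{-k}$. Let $\mathcal T_k(\beta)$ be the table of bits that agent 2 would send up to time $t_k$, for every possible received history. It is a Borel function of $\beta$ with finitely many values.

We can therefore choose, recursively, compact sets $Y_s\subseteq[0,1]$ of positive measure, indexed by finite binary words $s$, such that:

- if $s$ has length $k$, then $\mathcal T_k$ is constant on $Y_s$ and $\operatorname{diam}Y_s\le2^{-k^2}$;
- $Y_{s0},Y_{s1}\subseteq Y_s$ and $\max Y_{s0}<\min Y_{s1}$.

For an infinite binary word $\omega$, let $\beta(\omega)$ be the point common to the sets $Y_s$ of its prefixes. Let $x(\omega)=\sum_{k\ge1}2\omega_k3^{-k}$ be the corresponding point of the middle-thirds Cantor set.

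A word $s$ of length $k$ labels a gap of the Cantor set, with left endpoint $a_s=x(s01^\infty)$ and length $3^{-k-1}$. Put $\delta_s=\beta(s10^\infty)-\beta(s01^\infty)\in(0,2^{-k^2}]$. Let $\zeta$ be a $C^\infty$ function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Define

$$\psi(x)=\beta(0^\infty)+\sum_s\delta_s\,\zeta\big(3^{|s|+1}(x-a_s)\big),$$

where $|s|$ is the length of $s$. Since $\sum_k2^{k-k^2}3^{j(k+1)}<\infty$ for every $j$, the function $\psi$ is $C^\infty$ with bounded derivatives. It is nondecreasing, and strictly increasing on $[0,1]$ because the gaps are dense there.

By telescoping, $\beta(\omega)-\beta(0^\infty)$ equals the sum of $\delta_s$ over the gaps with $|s|<k$ to the left of $x(\omega)$, plus at most $2^k$ terms of size at most $2^{-k^2}$. Letting $k\to\infty$ gives $\psi(x(\omega))=\beta(\omega)$.

Take $f_1=f_0+\int_0^x\psi$, which does not depend on $\omega$. For $\beta=\beta(\omega)$, the derivative $f'=Nf_0'+\psi-\beta$ is strictly increasing and vanishes at $x^*=x(\omega)$.

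The state $x_1(t_k)$ depends on $\omega$ only through $\mathcal T_k(\beta(\omega))$, hence only through $\omega_1,\dots,\omega_k$. The two choices of $\omega_{k+1}$ confine $x^*$ to intervals separated by $3^{-k-1}$. Recursively choose the interval farther from $x_1(t_k)$. Then $|x_1(t_k)-x^*|\ge3^{-k-1}/2$ for every $k$, whereas $\rho(t_k)\le4^{-k}$. ∎

For the class given by Assumptions 1–3, Theorems 1 and 2 place the infimum bandwidth between $n\log_2\gamma$ and $\chi n\log_2\gamma$. The lower bound already holds for perfectly conditioned quadratics. When $\chi=1$, degeneracy within this class therefore costs no bandwidth.

**Remark 2:** The constant $C$ in (2) must depend on the instance, even if the Lipschitz constants and minimizers are bounded. Given $t$, choose $\beta<\beta'$ in $[0,1]$ such that the costs $-\beta x$ and $-\beta'x$ give agent 2 the same table up to time $t$. Take $f_1=\beta x+(\beta'-\beta)x^2/2$, and let the remaining costs be zero. The two minimizers are $0$ and $1$, but $x_1(t)$ is the same in both cases.

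## IV. EXAMPLE

Two agents privately hold disks in $\mathbb R^2$ with centers $c_i$ and radii $R_i>0$. The disks touch externally at $x^*$. With $\mu$ from (12), let

$$f_i(x)=\mu(\|x-c_i\|-R_i).$$

Assumptions 1 and 2 hold, and $X^*=\{x^*\}$. The costs and their gradients vanish faster than every power of $\|x-x^*\|$. Metric subregularity and all Hölder error bounds thus fail.

Let $\nu$ be the unit vector from $c_1$ to $c_2$, and order the coordinates so that $\nu_2\ne0$. Introduce the slope $\xi$ of the common tangent, put $\tau=[1;\xi]$, and take

$$\varphi_1(x,\xi)=\begin{bmatrix}\|x-c_1\|^2-R_1^2\\ \tau^T(x-c_1)\\0\end{bmatrix},\qquad\varphi_2(x,\xi)=\begin{bmatrix}0\\0\\ \tau^T(x-c_2)\end{bmatrix}.$$

These maps are $i$-definable when each agent's description includes its disk, with gradient zero, as a piece. Their sum vanishes at $(x^*,-\nu_1/\nu_2)$. A vector $(\dot x,\dot\xi)$ in the kernel of the Jacobian satisfies

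$$\nu^T\dot x=0,\qquad\tau^T\dot x+R_1\nu_2\dot\xi=0,\qquad\tau^T\dot x-R_2\nu_2\dot\xi=0,$$

so it is zero. This is a regular system of size $3=n(n+1)/2$. Since $\chi=1$, every rate $1<\gamma<2^{B/3}$ is attained.

The example shows the role of the extra unknowns. Both circles allow the same first-order motion of the contact point, but they turn the tangent line in opposite directions.

## V. CONCLUSION

For solvable problems with smooth, convex, piecewise analytic costs and unrestricted local computation, linear convergence under finite bandwidth needs no error bound. The bandwidth required for a given rate is bounded in terms of that rate and the dimension alone. For $C^\infty$ convex costs, no measurable deterministic algorithm guarantees any rate.

Two questions remain open. Without Assumption 3, our bounds leave a gap between order $n$ and order $n^2$. It is also unknown whether an efficient procedure can replace the enumeration of trials.

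## APPENDIX

Compact subanalytic sets are globally subanalytic. The globally subanalytic sets form an o-minimal structure, which thus contains all $i$-definable sets. We use the following standard facts [19], [20].

- **(F1)** An $i$-definable set is a finite disjoint union of $i$-definable $C^2$ cells, on each of which a given $i$-definable map is $C^2$. A $p$-dimensional $C^2$ cell is a submanifold that a coordinate projection maps $C^2$-diffeomorphically onto an open subset of $\mathbb R^p$.
- **(F2)** A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$. For a coordinate projection, the points with infinite fiber in $Z$ form a definable set of dimension less than $\dim Z$. Here $\dim\emptyset=-\infty$.
- **(F3)** A globally subanalytic function of $\varepsilon>0$ either vanishes for all small $\varepsilon$ or is asymptotic to $a\varepsilon^\theta$ as $\varepsilon\to0$, with $a\ne0$ and $\theta\in\mathbb Q$.

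### A. Proof of Lemma 1

If $f_i$ is analytic, $\operatorname{gph}\nabla f_i$ is an analytic submanifold. If $f_i$ is definable in $\mathbb R_{\rm an,exp}$, so is this graph, and it is a finite union of analytic submanifolds by analytic cell decomposition [21]. Every analytic submanifold is a countable union of images of closed balls under analytic charts. These images are compact and subanalytic.

For a differentiable convex $h$, the level set of $\nabla h$ through $x_0$ is the zero set of the nonnegative function $h(x)-h(x_0)-\nabla h(x_0)^T(x-x_0)$. This expression is additive in $h$ and compatible with linear substitutions. A gradient level set of $\sum_kh_k(Q_kx)$ is therefore a finite intersection of linear preimages of gradient level sets of the $h_k$.

The latter sets are closed and convex. They are points if $h_k$ is strictly convex and intervals if $h_k$ is univariate. If $h_k$ is analytic they are affine subspaces, because an analytic function vanishing on a segment vanishes on its line. ∎

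### B. Proof of Lemma 2

Let $p$ be the least dimension of an $i$-definable set containing $w^*$. By (F1), some $i$-definable $C^2$ cell $M$ of dimension $p$ contains $w^*$.

a) Apply (F1) to the intersection of $M$ with the given set, or with the domain of the given map. The cell containing $w^*$ has dimension $p$ by minimality, so it is open in $M$.

b) Let $\operatorname{pr}$ be the coordinate projection in (F1). Take $\pi=(\operatorname{pr}|_M)^{-1}\circ\operatorname{pr}$ on the open set $\operatorname{pr}^{-1}(\operatorname{pr}M)$.

c) The set on which $\Lambda(w)$ has the same rank as $\Lambda(w^*)$ is $i$-definable. By a), the rank is constant near $w^*$. The kernels thus form a $C^1$ subbundle of $TM$ near $w^*$. Extend $v$ to a local $C^1$ section and take its integral curve.

d) Restrict $h$ to $M'\times(0,1)$, where $M'$ is an $i$-definable open neighborhood of $w^*$ in $M$. Decompose this set into cells on which $h$ is continuous. Let $Z$ be the union of the cells of dimension at most $p$. The other cells are open in $M'\times(0,1)$.

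By (F2), the $i$-definable set $\{w:(w,0)\in\overline Z\}$ has dimension less than $p$, so it does not contain $w^*$. Thus $h$ is continuous on $W\times(0,\varepsilon_0)$ for all small connected neighborhoods $W$ of $w^*$ in $M$ and all small $\varepsilon_0$. Its cluster values at $(w^*,0)$ therefore form a nonempty compact interval.

This interval is the fiber over $w^*$ of $Y=\{(w,a):(w,0,a)\in\overline{\operatorname{gph}h}\}$. Since $\dim\operatorname{gph}h=p+1$, (F2) gives $\dim Y\le p$. The points whose fiber in $Y$ contains a nondegenerate interval form an $i$-definable set of dimension less than $p$. This set does not contain $w^*$, so there is exactly one cluster value. ∎

### C. Proof of Lemma 3

The sets $K_\varepsilon$ are compact and nested, so their diameters tend to zero. For a nonzero linear form $\ell$, (F3) gives

$$\max_{u\in K_\varepsilon}|\ell(u)|\sim a_\ell\,\varepsilon^{\theta(\ell)},\qquad a_\ell>0,\quad\theta(\ell)\in\mathbb Q_{>0}.\tag{13}$$

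Put $\theta(0)=\infty$. The sets $V_\theta=\{\ell:\theta(\ell)\ge\theta\}$ are nested linear subspaces. Choose a basis $\ell_1,\dots,\ell_n$, with $\theta_j=\theta(\ell_j)$ nondecreasing, such that $V_\theta=\operatorname{span}\{\ell_j:\theta_j\ge\theta\}$ for all $\theta$.

Apply Gaussian elimination to the matrix with rows $\ell_j$, in blocks of equal $\theta_j$, starting with the largest exponent. In each block, clear the pivot columns of the blocks already treated. Then choose new pivot columns and normalize the block to the identity on them. These operations preserve the spanning property.

After a column permutation, the matrix is block lower triangular with identity diagonal blocks. Its inverse has the same form. We may thus assume that the $\ell_j$ are the rows of $U^{-1}$, with $U=\Pi(I+\xi^*)$ as in the statement.

By (13), the sets $\hat K_\varepsilon$ are uniformly bounded for small $\varepsilon$. By (F3), their support functions converge pointwise. Hence they converge in the Hausdorff metric to a compact convex set $K^0\ni0$.

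The inclusion $K_{\varepsilon/2}\subseteq K_\varepsilon$ gives $A_{1/2}\hat K_{\varepsilon/2}\subseteq\hat K_\varepsilon$, so $A_{1/2}K^0\subseteq K^0$. Suppose that $K^0$ has empty interior. Then $(\operatorname{span}K^0)^\perp$ is a nonzero invariant subspace of the diagonal matrix $A_{1/2}$. It contains an eigenvector $a$, supported on a single block with some exponent $\theta$.

The form $\ell=\sum_ja_j\ell_j$ has $\theta(\ell)=\theta$ by the choice of basis. However,

$$\max_{u\in K_\varepsilon}|\ell(u)|=\varepsilon^\theta\max_{u\in\hat K_\varepsilon}|a^Tu|=o(\varepsilon^\theta),$$

which contradicts (13).

Thus $\operatorname{int}K^0$ contains an $n$-simplex $\Delta$ with rational vertices. By Hausdorff convergence and convexity, $\Delta\subseteq\hat K_\varepsilon$ for all small $\varepsilon$. ∎
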